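# Sharp Limits of Fast Two-Sample Testing with Analytic Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean embedding test and the smooth characteristic function test of Chwialkowski, Ramdas, Sejdinovic and Gretton compare two distributions at $J$ random locations. We determine how small a difference these tests can detect with Gaussian kernels. Consider densities on $[0,1]^d$ whose difference lies in a Sobolev ball of order $s$, and let $J$ and the tuning parameters grow at most like a small power of the sample size $n$. The best $L^2$ separation rate of either test is $(J^{1/d}\log n)^{-s}$. The two tests have different blind spots, however, and combining them *squares* the effective number of locations. On the line, dividing the locations between the two tests gives the rate $(J^2\log n)^{-s}$. A coordinatewise mixture gives $(J^{2/d}\log n)^{-s}$ in every dimension. No further mixing of bandwidths or change of sampling law improves on this. The upper bounds follow from Nazarov's uncertainty principle, and the lower bounds from a tensor power argument that hides a wave packet from the whole span of the features.

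## 1 Introduction

A nonparametric two-sample test should detect any difference between two distributions, given enough data. How much data is needed is described by the separation rate, the smallest distance that is detected with prescribed power throughout a class of alternatives. For bounded densities whose difference has $s$ derivatives, the optimal $L^2$ rate is $n^{-2s/(4s+d)}$. It is attained by the maximum mean discrepancy with a tuned bandwidth [14, 19], and can now be attained in near-linear time [5].

Chwialkowski, Ramdas, Sejdinovic and Gretton [6] proposed two tests that need only one pass over the data and constant memory. The mean embedding (ME) test evaluates kernel embeddings at $J$ random points. The smooth characteristic function (SCF) test evaluates windowed characteristic functions at $J$ random frequencies. Both representations are analytic, so one random evaluation separates any two fixed distributions almost surely. This guarantee does not say how large the observed difference is.

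Existing power analyses leave that question open. Jitkrittum et al. [12] bound the power in terms of the standardized difference at the chosen locations. Choi and Kim [4] show that a fixed number of unsmoothed Fourier features gives an inconsistent test, while polynomially many attain the optimal rate (see also [15]). They list ME and SCF among the tests whose power guarantees are largely unknown. Oscillating perturbations show that a fixed smooth kernel responds weakly to high frequencies [17, 20], but this does not limit a test whose bandwidth and sampling law are tuned with $n$. To our knowledge, no matching bounds on the Sobolev separation rate of either test were known.

In Section 2 we find the highest frequency that $J$ random Gaussian features can resolve, when differences below $e^{-L}$ count as invisible. It is of order $J^{1/d}L$ if the features share a bandwidth, and $J^{2/d}L$ if bandwidths may be mixed. The lower bounds in that section place no restriction on the bandwidths, the locations or their joint law.

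In Section 3 we turn these results into matching bounds on power for the Hotelling statistic of [6]. Two consequences stand out. With $J$ fixed, detecting all differences of size $\rho$ takes $\exp(\Theta(\rho^{-1/s}))$ observations. With $J$ large, either test alone needs order $J^2$ locations to match a combination that uses $J$. Section 4 describes the hard alternatives, and all proofs are in the Appendix.

## 2 Gaussian features and their resolution

Fix $d\ge1$ and $s>0$, and let $K=[0,1]^d$. Let $\mathcal A(\rho)$ be the set of pairs $(P,Q)$ with densities $p,q$ supported in $K$ and
$$\|p-q\|_{H^s(\mathbf R^d)}\le1,\qquad \|p-q\|_2\ge\rho .$$
We write $Pf=\int f\,dP$. A *Gaussian feature* is a nonzero multiple of
$$\psi_{a,z}(x)=\exp\Big(-\sum_{l=1}^d a_lx_l^2+z\cdot x\Big),\qquad a\in[0,\infty)^d,\quad z\in\mathbf C^d ,$$
and we call $a$ its *scale*. The ME test with a Gaussian kernel of bandwidth $\gamma$ has $a_l=\gamma^{-2}$ and real $z$. The SCF test with a Gaussian window has complex $z$. Unsmoothed characteristic functions [9] have $a=0$. This covers all three finite-location tests in the experiments of [6].

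**Definition 1.** A *design of size $J$* is a random list $\psi_1,\dots,\psi_J$ of Gaussian features, with any joint law, independent of the data. It is *single-scale* if all its features have the same non-random scale.

For each scale $a$ in the list, let $V_a$ be the complex span of the features of that scale and their conjugates. Define two random pseudometrics,
$$\underline D(P,Q)=\max_j\frac{|P\psi_j-Q\psi_j|}{\|\psi_j\|_{L^\infty(K)}},\qquad \overline D(P,Q)=\max_a\sup_{0\ne f\in V_a}\frac{|Pf-Qf|}{\|f\|_{L^2(K)}} .$$
The first is a normalized form of the random metric of [6]. The second allows for the linear combinations that a Hotelling statistic forms when it inverts the covariance. We have $\underline D\le\overline D$, and the gap can be very large when features are nearly collinear.

**Differences that no design can see.** The first theorem bounds the larger quantity.

**Theorem 1.** *For every $\beta\in(0,1)$ there is $c=c(d,s,\beta)>0$ with the following property. For all $J,L\ge1$ and every design of size $J$, some pair*
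$$(P,Q)\in\mathcal A\big(c\,(J^{2/d}L)^{-s}\big)$$
*satisfies $\mathbb P\big(\overline D(P,Q)\le e^{-L}\big)\ge1-\beta$. If the design is single-scale, the pair can be taken in $\mathcal A\big(c\,(J^{1/d}L)^{-s}\big)$.*

For a random design, counting dimensions only gives an alternative whose correlation with the features is a small constant. To reach $e^{-L}$, we use the fact that an $L$-th root of a Gaussian feature is again a Gaussian feature. We count dimensions for the roots and then take an $L$-th tensor power. This raises the correlation to the power $L$, while the frequency of the alternative is only multiplied by $L$. The argument is a form of the familiar tensor power trick.

**Designs that attain the limit.** Take $J$ independent features of the form
$$e^{-\|x\|^2}\prod_{l=1}^d\phi_l(x_l),\qquad \phi_l(t)=\begin{cases}\exp(-(t-T_l)^2/\gamma^2)&\text{(spatial factor)},\\ \exp(\mathrm i\,\Omega T_l t)&\text{(spectral factor)},\end{cases}\tag{1}$$
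where $T\sim N(0,I_d)$. The table lists four ways of choosing the types of the factors. The first gives a Gaussian kernel evaluated at a Gaussian location, and the second a smooth characteristic function evaluated at a Gaussian frequency.

| Design | Types of the factors | Number of scales | Resolution $W$ |
|---|---|---|---|
| ME | all spatial | $1$ | $J^{1/d}L$ |
| SCF | all spectral | $1$ | $J^{1/d}L$ |
| ME + SCF | one fair coin per feature | at most $2$ | $J^{2/d}L^{1/d}$ |
| Mixed | one fair coin per factor | at most $2^d$ | $J^{2/d}L$ |

**Theorem 2.** *For every $\beta\in(0,1)$ there is $C=C(d,s,\beta)$ with the following property. Let $J\ge1$ and $L\ge C\log(2J)$. For each design in the table, $\gamma$ and $\Omega$ can be chosen so that*
$$\mathbb P\big(\underline D(P,Q)\ge e^{-L}\big)\ge1-\beta\qquad\text{for every }(P,Q)\in\mathcal A(CW^{-s}).$$

Thus ME and SCF are each optimal among single-scale designs, and the Mixed design is optimal among all designs. For $d=1$ the Mixed design is simply ME + SCF. For $d\ge2$ the two original representations already give the optimal power of $J$.

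The gain comes from an uncertainty principle. On the line, if a difference is present at a frequency below $W$, the probabilities that one ME feature and one SCF feature see it satisfy
$$p_{\rm ME}\,p_{\rm SCF}\ \gtrsim\ L/W .$$
Either probability may be as small as $L/W$, but one of them is at least of order $\sqrt{L/W}$. The complementarity of spikes and sinusoids is classical [8]. It has been used to spread a vector before sampling its coordinates [1, 10], and a related two-basis principle is used in quantum state certification [7]. The exponentially small thresholds needed here come from the inequality of Nazarov [16] and Jaming [11].

## 3 Separation Rates of Tests Based on Gaussian Features

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent. For each scale $a$, let $Z_i\in\mathbf R^{\nu_a}$ collect the real and imaginary parts of $\psi_j(X_i)-\psi_j(Y_i)$ over the features of that scale. Imaginary parts of real features are omitted. The statistic of [6] is
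$$S_n^a=n\,\bar Z^\top\Sigma_n^{-1}\bar Z,\qquad \bar Z=\frac1n\sum_iZ_i,\qquad\Sigma_n=\frac1n\sum_iZ_iZ_i^\top ,$$
with a pseudo-inverse if necessary. Writing $Z_i(f)=f(X_i)-f(Y_i)$ and $0/0=0$, we have
$$S_n^a=\sup_{f\in V_a\text{ real}}\frac{\big(\sum_iZ_i(f)\big)^2}{\sum_iZ_i(f)^2}.\tag{2}$$

**Test 1.** If the design has $m$ distinct scales, reject when some $S_n^a$ exceeds the $1-\alpha/m$ quantile of $\chi^2_{\nu_a}$.

For a single-scale design this is the test of [6]. Under the null the $Z_i$ are symmetric. By Pinelis's inequality [18, Theorem 6.2], the Type I error is therefore at most $(2e^3/9)\alpha$ for every $n$ and every $P=Q$. Any prescribed finite-sample level is obtained by adjusting $\alpha$.

**Matching bounds on power.** Call a realized design *regular* if $J$ and all its parameters $a_l,|z_l|$ are at most $n^{1/(12d)}$. The sampling scheme of [6], with fixed $J$ and $\gamma\ge n^{-1/(24d)}$, is regular with probability tending to one.

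**Theorem 3.** *Fix $\alpha,\beta\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $d,s,\alpha,\beta$, such that the following hold for $n\ge n_0$ and $1\le J\le n^c$.*

1. *For every design of size $J$, there is a pair in $\mathcal A\big(c\,(J^{2/d}\log n)^{-s}\big)$ against which Test 1 has power at most*
$$\alpha+\beta+\mathbb P(\text{the design is not regular}).$$
*For a single-scale design, the pair can be taken in $\mathcal A\big(c\,(J^{1/d}\log n)^{-s}\big)$.*

2. *Put $L=\frac18\log n$. Each design in the table can be tuned so that it is regular with probability at least $1-1/n$, and Test 1 has power at least $1-\beta$ against every pair in $\mathcal A(CW^{-s})$.*

The optimal separation rate over regular designs is therefore
$$(J^{1/d}\log n)^{-s}\ \text{ with one scale},\qquad (J^{2/d}\log n)^{-s}\ \text{ with any number of scales}.$$
The improvement needs no extra features, and the test still makes one pass over the data.

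**Other tests.** These lower bounds concern Gaussian features drawn independently of the data. They do not cover other kernels, locations optimized on a training sample [12], or fast tests in general [5]. Nor do they cover a single unregularized Hotelling statistic formed across different scales. If that statistic is given a ridge of polynomial size in $1/n$, with the features normalized as in $\underline D$, then Theorem 1 with $L$ a large multiple of $\log n$ makes its noncentrality parameter negligible.

## 4 Examples

The alternatives in Theorem 1 are explicit wave packets. We describe them for $d=1$, with $N$ a large multiple of $J$. A packet occupies one of $R$ disjoint intervals and uses one of $M$ carrier frequencies. Its frequency is of order $LRM$, so a difference of size $(LRM)^{-s}$ fits in the Sobolev ball.

**Example 1: narrow kernels,** $\gamma\sqrt L\le1/N$. The proof takes $R=N$ and $M=1$. The packet is a short burst placed where the ME locations are unlikely to fall.

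**Example 2: wide windows,** $\gamma\sqrt L\ge1$. The proof takes $R=1$ and $M=N$. The packet is a long tone in a band that the SCF frequencies are unlikely to hit. Intermediate bandwidths give intermediate packets, always with $RM\asymp N$.

**Example 3: both at once.** To escape both kinds of feature, the packet is given $N$ possible positions and also $N$ possible carriers. Then $RM=N^2$, which is the source of the square. The same packets escape every other bandwidth as well.

## References

[1] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39, 2009.

[2] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 2003.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[4] I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

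[5] I. Choi, S. Pandey and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

[6] K. Chwialkowski, A. Ramdas, D. Sejdinovic and A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NIPS*, 2015.

[7] A. Coladangelo, J. Li, J. Slote and E. Wu. The power of two bases: robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. arXiv:2602.11616.

[8] D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.

[9] T. Epps and K. Singleton. An omnibus test for the two-sample problem using the empirical characteristic function. *J. Statist. Comput. Simul.* 26, 1986.

[10] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*, 2007.

[11] P. Jaming. Nazarov's uncertainty principles in higher dimension. *J. Approx. Theory* 149, 2007.

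[12] W. Jitkrittum, Z. Szabó, K. Chwialkowski and A. Gretton. Interpretable distribution features with maximum testing power. *NIPS*, 2016.

[13] B. Ya. Levin. *Lectures on Entire Functions.* AMS, 1996.

[14] T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR* 25, 2024.

[15] S. Mukherjee and B. Sriperumbudur. Minimax optimal kernel two-sample tests with random features. arXiv:2502.20755.

[16] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 1994.

[17] M. Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715.

[18] I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22, 1994. Numbering as in arXiv:math/0701806.

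[19] A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *JMLR* 24, 2023.

[20] B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR* 11, 2010.

[21] P. Turán. *On a New Method of Analysis and Its Applications.* Wiley, 1984.

## A Proofs

Unless stated otherwise, $c,C$ denote positive constants depending only on $d,s,\alpha,\beta$. We use the conventions
$$\hat G(\xi)=\int G(x)e^{\mathrm i\xi\cdot x}dx,\qquad \|G\|_{H^s}^2=(2\pi)^{-d}\int(1+\|\xi\|^2)^s|\hat G(\xi)|^2d\xi .$$

### Proof of Theorem 1

We first construct the packets in one dimension. Fix integers $L\ge2$ and $R,M\ge1$. Let $b$ be the density of the mean of $L$ independent uniform variables on $[-\frac12,\frac12]$. It is even, unimodal, supported in $[-\frac12,\frac12]$ and bounded by $L$. Hence
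$$b(0)\ge1,\qquad 1\le\|b\|_2^2\le L,\qquad \hat b(\xi)=\Big(\frac{\sin(\xi/2L)}{\xi/2L}\Big)^L .$$
Put $r=1/(3R)$ and $t_k=(k-\frac12)/R$. Let $\theta=(k,m)$ be uniform on $\{1,\dots,R\}\times\{M+1,\dots,2M\}$, and define
$$g_\theta(t)=r^{-1/2}\,b\Big(\frac{t-t_k}{r}\Big)e^{2\pi\mathrm iLmt/r}.$$
This function is supported inside $(0,1)$ and has norm $\|b\|_2$. Its integral is zero because $\hat b(2\pi Lm)=0$.

For $0\le j\le L-1$, the bound $|\hat b(\xi)|\le(2L/|\xi|)^L$ gives
$$\int_{|\xi|>4L}\xi^{2j}|\hat b|^2\le2\cdot4^{-L}(4L)^{2j+1}\le2(4L)^{2j}.$$
It follows that $\|b^{(j)}\|_2\le2(4L)^j\|b\|_2$. By Leibniz's rule, and because $b$ is real,
$$\|g_\theta^{(j)}\|_2\le2(50LRM)^j\|g_\theta\|_2,\qquad\|g_\theta'\|_2\ge LRM\,\|g_\theta\|_2 .\tag{3}$$

For a scalar $a\ge0$, define $U:L^2[0,1]\to L^2([0,1]^L)=L^2[0,1]^{\otimes L}$ by
$$Uf(x)=f(\bar x)\,w(x),\qquad \bar x=\frac1L\sum_ix_i,\qquad w(x)=\exp\Big(-\frac aL\sum_i(x_i-\bar x)^2\Big).$$
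Expanding the square shows that $U$ turns features into tensor powers:
$$U\psi_{a,z}=\psi_{a/L,\,z/L}^{\otimes L}.\tag{4}$$
The next lemma gives the packets a matching tensor structure.

**Lemma 1.** *Let $\sigma=\min\{1,\sqrt{L/a}\}$, with $\sigma=1$ if $a=0$. Put $\varepsilon=1/R$ if $\sigma<r$, and $\varepsilon=4\sigma/M$ otherwise. There are a Hilbert space $\mathcal H$, bounded operators $B_\theta:\mathcal H\to L^2[0,1]$ and vectors $\Phi_\theta\in\mathcal H^{\otimes L}$ such that*
$$g_\theta=U^*B_\theta^{\otimes L}\Phi_\theta,\qquad\|U\|\,\|\Phi_\theta\|\le15^L,\qquad\mathbb E_\theta B_\theta B_\theta^*\preceq\varepsilon I .$$

*Proof.* Write $x=t\mathbf 1+v$ with $\bar v=0$. Then $dx=dt\,d\lambda(v)$, where $\lambda$ is $\sqrt L$ times Lebesgue measure on the hyperplane $\bar v=0$. Extending functions on $[0,1]^L$ by zero, we have
$$U^*F(t)=\int F(t\mathbf 1+v)\,w(v)\,d\lambda(v).$$
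By the definition of $b$ and scaling, for every $\delta>0$,
$$\lambda\{v:\|t\mathbf 1+v\|_\infty\le\delta/2\}=\delta^{L-1}b(t/\delta).\tag{5}$$

We also have $\|U\|^2\le\sup_t\int 1_{[0,1]^L}(t\mathbf 1+v)\,w(v)^2d\lambda(v)$. Dropping $w$ bounds this by $L$. Dropping the indicator bounds it by $\sqrt L\,(\pi L/2a)^{(L-1)/2}$. Therefore
$$\|U\|^2\le L(2\sigma)^{L-1}.\tag{6}$$

*Case $\sigma<r$.* Here $a\sigma^2=L$. Let $\mathcal H=L^2[0,1]$, and let $B_\theta$ be multiplication by the indicator of $[(k-1)/R,k/R]$. Then $\mathbb E_\theta B_\theta B_\theta^*=I/R$. Define
$$\Phi_\theta(t\mathbf 1+v)=\frac{g_\theta(t)\,1\{\|v\|_\infty\le\sigma\}}{w(v)\,(2\sigma)^{L-1}b(0)} .$$
On its support, $|x_i-t_k|\le r/2+\sigma<1/(2R)$ for all $i$. So $B_\theta^{\otimes L}\Phi_\theta=\Phi_\theta$, and (5) gives $U^*\Phi_\theta=g_\theta$. On the same set $1/w\le e^L$, so $\|\Phi_\theta\|^2\le Le^{2L}(2\sigma)^{1-L}$. By (6), $\|U\|\|\Phi_\theta\|\le Le^L\le15^L$.

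*Case $\sigma\ge r$.* Here $ar^2\le L$. Let $\mathcal H$ have orthonormal basis $e_0,e_1,\dots$. With $y=(t-t_k)/r$, define
$$B_\theta e_j(t)=\frac{\sqrt\sigma}{r}\,y^j\,1\{|y|\le\tfrac12\}\,e^{2\pi\mathrm imt/r}.$$
The $RM$ functions $r^{-1/2}1\{|y|\le\frac12\}e^{2\pi\mathrm imt/r}$ are orthonormal. Applying Bessel's inequality for each $j$ gives
$$\mathbb E_\theta\|B_\theta^*f\|^2\le\frac1{RM}\cdot\frac\sigma r\sum_{j\ge0}4^{-j}\|f\|_2^2=\frac{4\sigma}M\|f\|_2^2 .$$

In the variables $y_i=(x_i-t_k)/r$, expand
$$\frac1{w(x)}=\exp\Big(ar^2\Big[\frac1L\sum_iy_i^2-\bar y^2\Big]\Big)=\sum_{\nu\in\mathbf N_0^L}c_\nu y^\nu .$$
The absolute values of the coefficients of the bracket sum to at most $2$. Hence $\sum_\nu|c_\nu|\le e^{2L}$. Set
$$\Phi_\theta=\sqrt r\,\sigma^{-L/2}\sum_\nu c_\nu\,e_{\nu_1}\otimes\dots\otimes e_{\nu_L}.$$
Then
$$B_\theta^{\otimes L}\Phi_\theta(x)=r^{1/2-L}\,w(x)^{-1}\,1\{\|y\|_\infty\le\tfrac12\}\,e^{2\pi\mathrm iLm\bar x/r},$$
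and by (5) the operator $U^*$ maps this function to $g_\theta$. Finally, (6) gives
$$\|U\|^2\|\Phi_\theta\|^2\le L\,2^{L-1}\frac r\sigma\,e^{4L}\le(2e^2)^{2L}\le15^{2L}.\qquad\square$$

Next, we find one packet that is hidden from the whole design. The lemma also covers features multiplied by $x_1$, which Theorem 3 will need.

**Lemma 2.** *Let $L\ge\lceil s\rceil+3$ be an integer. Given a design of size $J$, put $W=J^{1/d}L$ if it is single-scale, and $W=J^{2/d}L$ otherwise. There is a non-random real function $h$, supported in the interior of $K$, with*
$$\int h=0,\qquad\|h\|_2\ge c,\qquad\|\partial_1h\|_2\ge cW,\qquad\|h\|_{H^u}\le CW^u\quad(0\le u\le s+2),$$
*such that, with probability at least $1-\beta$,*
$$\Big|\int fh\Big|\le e^{-L}\|f\|_{L^2(K)}\quad\text{for every scale $a$ of the design and every }f\in V_a+x_1V_a .\tag{7}$$

*Proof.* Let $N=\lceil900(4e^2J/\beta)^{1/d}\rceil$. For each coordinate $l$ we choose non-random $R_l,M_l$ so that Lemma 1 gives $\varepsilon_l\le4/N$.

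For a general design take $R_l=M_l=N$, which works for every value of $a_l$.

For a single-scale design, let $\sigma_l$ correspond to $a_l$, and put
$$\sigma_l'=\max\{\sigma_l,1/N\},\qquad R_l=\lceil1/\sigma_l'\rceil,\qquad M_l=\lceil N\sigma_l'\rceil .$$
Then $4\sigma_l/M_l\le4/N$. If $\sigma_l<1/(3R_l)$, then $\sigma_l'=1/N$, and so $1/R_l=1/N$. Moreover $N\le R_lM_l\le4N$.

With either choice, $cW\le LR_lM_l\le CW$. Let $\theta_1,\dots,\theta_d$ be independent, and put $G_\theta(x)=\prod_lg_{\theta_l}(x_l)$. This family of functions does not depend on the realized design.

Now fix a realization of the design, and a scale $a$ used by $J_a$ of its features. Take tensor products over $l$ of the objects in Lemma 1, and reorder the factors. This gives $\mathbf U:L^2(K)\to L^2(K)^{\otimes L}$, operators $\mathbf B_\theta$ into $L^2(K)$, and vectors $\boldsymbol\Phi_\theta$ with
$$G_\theta=\mathbf U^*\mathbf B_\theta^{\otimes L}\boldsymbol\Phi_\theta,\qquad\|\mathbf U\|\|\boldsymbol\Phi_\theta\|\le15^{dL},\qquad\mathbb E_\theta\mathbf B_\theta\mathbf B_\theta^*\preceq(4/N)^dI .$$

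Let $E\subset L^2(K)$ be spanned by $\psi_{a/L,z/L}$ and $x_1\psi_{a/L,z/L}$, where $z$ runs over the parameters of these $J_a$ features and their conjugates. Then $\dim E\le4J_a$. Let $\Pi$ be the orthogonal projection onto $E$.

By (4), $\mathbf U\psi_{a,z}=\psi_{a/L,z/L}^{\otimes L}$. Also, $\mathbf U(x_1\psi_{a,z})$ is the average of the $L$ tensors obtained by multiplying one factor of this power by $x_1$. So $\mathbf Uf\in E^{\otimes L}$ for all $f\in V_a+x_1V_a$, and
$$|\langle f,G_\theta\rangle|=\big|\big\langle\mathbf Uf,(\Pi\mathbf B_\theta)^{\otimes L}\boldsymbol\Phi_\theta\big\rangle\big|\le\big(15^d\|\Pi\mathbf B_\theta\|\big)^L\|f\|_{L^2(K)} .$$
On the other hand,
$$\mathbb E_\theta\|\Pi\mathbf B_\theta\|^2\le\mathbb E_\theta\operatorname{tr}(\Pi\mathbf B_\theta\mathbf B_\theta^*\Pi)\le4J_a(4/N)^d .$$

Apply Markov's inequality and sum over the scales. Outside a set of $\theta$ of probability at most $4e^2J(900/N)^d\le\beta$,
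$$|\langle f,G_\theta\rangle|\le e^{-L}\|f\|_{L^2(K)}\quad\text{for all $a$ and all }f\in V_a+x_1V_a .\tag{8}$$
This holds for every realization of the design. By Fubini's theorem, some fixed $\theta$ satisfies (8) with probability at least $1-\beta$ over the design.

Let $h$ be the real or the imaginary part of $G_\theta/\|G_\theta\|_2$, whichever has the larger $\|\partial_1h\|_2$. Since $\|G_\theta\|_2\ge1$ and $V_a+x_1V_a$ is closed under conjugation, (8) implies (7). The support and the zero integral are inherited from $G_\theta$.

The bound on $\|\partial_1h\|_2$ follows from (3). So do the Sobolev bounds for integers $u\le\lceil s\rceil+2$, and interpolation gives the other values of $u$. Finally, $\|h\|_2\ge\|\partial_1h\|_2^2/\|\partial_1^2h\|_2\ge c$. $\square$

*Proof of Theorem 1.* Increasing $L$ to an integer at least $\lceil s\rceil+3$ affects only the constant. Let $g=c_0W^{-s}h$, with $c_0\le1$ small enough that $\|g\|_{H^s}\le\frac12$. On $K$ define
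$$q=1-\|g\|_1+|g|,\qquad p=q+g .\tag{9}$$
These are probability densities, both at least $\frac12$ on $K$. The pair lies in $\mathcal A(cW^{-s})$, and (7) gives $\overline D(P,Q)\le e^{-L}$. $\square$

If $s>d/2$, the Sobolev embedding gives $\|g\|_\infty\le\frac12$ for small $c_0$, and one may simply take $q=1$ and $p=1+g$.

### Proof of Theorem 2

We use two published results.

**Proposition 1** (Nazarov [16] for $d=1$; Jaming [11]). *There is $C_d$ such that, for all $u\in L^2(\mathbf R^d)$ and all sets $S,\Sigma$ of finite measure,*
$$\|u\|_2^2\le C_d\,e^{C_d|S||\Sigma|}\Big(\int_{S^c}|u|^2+\int_{\Sigma^c}|\hat u|^2\Big).$$

**Proposition 2** (Cartan's estimate [13, Lecture 11]). *For each $\eta\in(0,1)$ there is $H(\eta)$ with the following property. If $v$ is entire, $|v(0)|=1$ and $R>0$, then*
$$\log|v(t)|\ge-H(\eta)\log\max_{|w|\le2eR}|v(w)|$$
*for all $|t|\le R$ outside discs whose radii sum to at most $\eta R$.*

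We first derive the uncertainty principle for a single random feature.

**Lemma 3.** *Let $A>0$, $1\le L\le\Omega\le e^L$ and $\gamma^2=L/\Omega^2$. Let $G$ be a complex function supported in $K$, with $\|G\|_1\le1$ and $|\hat G(\xi)|\ge e^{-AL}$ for some $\|\xi\|_\infty\le\Omega$. Put $u(t)=\int G(x)e^{-\|x-t\|^2/\gamma^2}dx$. There are $A',c>0$, depending only on $A$ and $d$, such that for $T\sim N(0,I_d)$,*
$$\mathbb P\big(|u(T)|\ge e^{-A'L}\big)\cdot\mathbb P\big(|\hat G(\Omega T)|\ge e^{-A'L}\big)\ge\frac{cL}{\Omega^d}.\tag{10}$$
*If $d=1$ and $\Omega=L$, then for any $\delta>0$ both probabilities are at least $1-\delta$, for some $A'=A'(A,\delta)$.*

*Proof.* We have $e^{-2L}\le\gamma^2\le1/L$ and
$$\hat u(\omega)=(\pi\gamma^2)^{d/2}e^{-\gamma^2\|\omega\|^2/4}\hat G(\omega).$$
The function $\hat G$ is $\sqrt d$-Lipschitz. So $|\hat G|\ge e^{-AL}/2$ on the ball of radius $e^{-AL}/(2\sqrt d)$ about $\xi$. On this ball $\gamma^2\|\omega\|^2/4\le dL$. Hence $\|u\|_2^2\ge e^{-A_1L}$ for some $A_1=A_1(A,d)$.

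Put $\tau=e^{-A'L}$, and define
$$S=\{t:|u(t)|\ge\tau\},\qquad\Sigma=\{\omega:e^{-\gamma^2\|\omega\|^2/4}|\hat G(\omega)|\ge\tau\}.$$
Since $|u(t)|\le e^{-L\operatorname{dist}(t,K)^2}$, the set $S$ lies within distance $\sqrt{A'}$ of $K$. Since $|\hat G|\le1$, the set $\Sigma/\Omega$ lies in the ball of radius $2\sqrt{A'}$. Moreover,
$$\int_{S^c}|u|^2\le\tau\|u\|_1\le C\tau,\qquad\int_{\Sigma^c}|\hat u|^2\le(\pi\gamma^2)^d\,\tau\int e^{-\gamma^2\|\omega\|^2/4}d\omega\le C\tau .$$
Proposition 1 now gives $e^{(A'-A_1)L}\le Ce^{C_d|S||\Sigma|}$. For large enough $A'$, this forces $|S||\Sigma|\ge L$.

The density of $T$ is bounded below on the two bounded regions above. The probabilities in (10) are therefore at least $c|S|$ and $c|\Sigma|/\Omega^d$, which proves (10).

For the last claim, $u(t)$ and $\hat G(Lt)$ are entire, and are bounded by $e^{L|t|^2}$ and $e^{L|t|}$ respectively. As $S$ and $\Sigma$ are nonempty, each function has modulus at least $\tau$ at some real $t_0$ with $|t_0|\le1+2\sqrt{A'}$. Recentre it at $t_0$ and divide by its value there.

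Choose $R$ so that $\mathbb P(|T-t_0|>R)\le\delta/2$ for all such $t_0$, and then choose $\eta$ with $2\eta R\le\delta/2$. On the disc of radius $2eR$, the logarithm of the normalized function is at most a constant times $L$, where the constant depends only on $A$ and $\delta$. Proposition 2 gives the claim, with a larger $A'$. $\square$

*Proof of Theorem 2.* We prove the statement for $L\ge4\log(2J)$, with the threshold $e^{-L}$ replaced by $e^{-A_*L}$ for a constant $A_*$. Replacing $L$ by $L/A_*$ then gives the theorem.

Set $\Omega=\max\{L,c_1W\}$ and $\gamma^2=L/\Omega^2$, where $c_1\le1$ is chosen below. Then $L\le\Omega\le J^2L\le e^L$.

Let $(P,Q)\in\mathcal A(C_1\Omega^{-s})$ and $G=e^{-\|x\|^2}(p-q)$. We have
$$\|G\|_1\le1,\qquad\|G\|_2\ge e^{-d}C_1\Omega^{-s},\qquad\|G\|_{H^s}\le C .$$
The integral of $|\hat G|^2$ outside $[-\Omega,\Omega]^d$ is at most $C\Omega^{-2s}$. So if $C_1$ is large, some $\xi$ in this cube satisfies
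$$|\hat G(\xi)|\ge\Omega^{-s-d/2}\ge e^{-(s+d/2)L}.$$

For one feature of the form (1), we replace the exponentials by its factors one at a time:
$$I_l=\int G(x)\prod_{j\le l}\phi_j(x_j)\prod_{j>l}e^{\mathrm i\xi_jx_j}\,dx,\qquad0\le l\le d .$$
Here $I_0=\hat G(\xi)$. Since the feature is bounded by one, $\underline D(P,Q)\ge|I_d|$.

Condition on $\phi_1,\dots,\phi_{l-1}$, and integrate out every variable except $x_l$ against its factor. This gives a function $G_l$ on $[0,1]$ with
$$\|G_l\|_1\le1,\qquad\hat G_l(\xi_l)=I_{l-1},\qquad\int G_l\phi_l=I_l .$$
On the event $|I_{l-1}|\ge e^{-AL}$, apply Lemma 3 in dimension one. A factor of either fixed type gives $|I_l|\ge e^{-A'L}$ with conditional probability at least $cL/\Omega$. If the type is chosen by a fair coin, the arithmetic–geometric mean inequality improves this to $\sqrt{cL/\Omega}$.

Iterating over $l$ treats the ME, SCF and Mixed designs. For ME + SCF, we instead apply Lemma 3 once in dimension $d$, again with the arithmetic–geometric mean inequality. For a constant $A_*$, we obtain $\mathbb P(|I_d|\ge e^{-A_*L})\ge p_0$, where
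$$p_0=\begin{cases}c\,(L/\Omega)^d&\text{for ME and for SCF},\\ c\,(L/\Omega^d)^{1/2}&\text{for ME + SCF},\\ c\,(L/\Omega)^{d/2}&\text{for Mixed}.\end{cases}$$

If $\Omega=c_1W$, then $Jp_0\ge c\,c_1^{-d/2}$ in every case. Choose $c_1$ so that this is at least $\log(1/\beta)$. Then one of the $J$ independent features succeeds with probability at least $1-\beta$.

If $\Omega=L$, condition on the coins and run the same iteration with the last claim of Lemma 3, taking $\delta=\beta/d$. After enlarging $A_*$, the first feature alone succeeds with probability at least $1-\beta$.

In both cases $\Omega^{-s}\le c_1^{-s}W^{-s}$, which completes the proof. $\square$

### Proof of Theorem 3

The statistic divides by a standard deviation, and this can be tiny when a combination of features is nearly constant. The next lemma controls such combinations. It is a Markov-type inequality of the kind studied in [3], and its first step is Turán's interpolation argument [21].

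**Lemma 4.** *Suppose that $J$ and all the parameters $a_l,|z_l|$ are at most $\Lambda$. Let $F$ be a real element of $V_a$ plus a real constant. Then, with norms taken on $K$,*
$$\max_l\|\partial_lF\|_\infty\le C\Lambda^2\|F\|_\infty,\qquad\|F\|_\infty\le C\Lambda^d\|F\|_2 .$$

*Proof.* First let $u(t)=\sum_{j\le m}c_je^{\lambda_jt}$, with $m\le4\Lambda$ and distinct complex $\lambda_j$ of modulus at most $4\Lambda$. We claim that
$$\max_{|w|\le4}|u(w)|\le e^{C\Lambda}\max_{[0,1]}|u| .\tag{11}$$
Put $\tau=1/(20\Lambda)$ and $\zeta_j=e^{\lambda_j\tau}$. The $\zeta_j$ are distinct, and $|\zeta_j-1|\le\frac14$. Let $\sum_{k<m}\pi_k\zeta^k$ interpolate the principal branch of $\zeta^{w/\tau}$ at these points. Then
$$u(w)=\sum_{k<m}\pi_k\,u(k\tau),\qquad k\tau\in[0,1].$$
By Cauchy's formula on $|\zeta-1|=\frac12$, the divided differences of order $k$ are at most $2\cdot4^ke^{80\Lambda}$ in modulus. The coefficients of $\prod_{j\le k}(\zeta-\zeta_j)$ have absolute sum at most $(9/4)^k$. Newton's interpolation formula gives $\sum_k|\pi_k|\le9^me^{80\Lambda}$, which proves (11).

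Now fix all coordinates but $x_l$, and let $v$ be $\partial_lF$ as a function of that coordinate. It has the form
$$v(t)=e^{-a_lt^2}\sum_{j\le2J}(c_j+c_j't)e^{\lambda_jt},\qquad|\lambda_j|\le\Lambda .$$
The function $te^{\lambda t}$ is a locally uniform limit of $(e^{(\lambda+\eta)t}-e^{\lambda t})/\eta$, and the Gaussian factor costs at most $e^{17\Lambda}$. So (11) holds for $v$, with a larger $C$.

The Taylor polynomial of $v$ of degree $\lceil2C\Lambda\rceil$ therefore differs from $v$ by at most $\max_{[0,1]}|v|$ on $|w|\le2$. Apply Markov's polynomial inequality to this polynomial and Cauchy's inequality to the remainder. This gives
$$\max_{[0,1]}|v'|\le C\Lambda^2\max_{[0,1]}|v| .$$
Hence the real function $v$ keeps its sign, and at least half its maximum modulus, on a subinterval of length $c\Lambda^{-2}$. Integrating over that interval proves the first inequality.

The first inequality implies that $|F|\ge\|F\|_\infty/2$ on a subset of $K$ of volume at least $c\Lambda^{-2d}$. This proves the second. $\square$

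We also use the following normal approximation.

**Proposition 3** (Bentkus [2]). *Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors in $\mathbf R^\nu$ with identity covariance. On every convex set, the law of $n^{-1/2}\sum_i\xi_i$ differs from $N(0,I_\nu)$ by at most $400\,\nu^{1/4}\,\mathbb E\|\xi_1\|^3/\sqrt n$.*

*Proof of Theorem 3, part 1.* Put $\Lambda=n^{1/(12d)}$, and apply Lemma 2 with $L=\lceil2\log n\rceil$. Let
$$g=c_0W^{-s-1}\partial_1h,$$
with $c_0\le1$ small enough that $\|g\|_{H^s}\le\frac12$. Define $p,q$ by (9). Then $(P,Q)\in\mathcal A(cW^{-s})$, and $p,q\ge\frac12$ on $K$.

Condition on a regular design that satisfies (7), and fix one of its $m$ scales. For real $f\in V_a$,
$$\operatorname{Var}Z_1(f)=\operatorname{Var}_Pf+\operatorname{Var}_Qf\ge\Big\|f-\int_Kf\Big\|_{L^2(K)}^2 .$$
If the variance is zero, then $f$ is constant on $K$ and contributes nothing to (2). If the variance is one, Lemma 4 gives $|Z_1(f)|\le C\Lambda^d$. In that case, since $\partial_1f\in V_a+x_1V_a$, integration by parts, (7) and Lemma 4 also give
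$$|\mathbb EZ_1(f)|=\Big|\int fg\Big|\le e^{-L}\|\partial_1f\|_{L^2(K)}\le Cn^{-2}\Lambda^{d+2}\le\frac1n$$
for large $n$.

By (2), we may compute $S_n^a$ in any basis of the real elements of $V_a$ modulo constants. If this space is trivial, then $S_n^a=0$. Otherwise, choose a basis in which $Z_1\in\mathbf R^\nu$ has identity covariance, where $\nu\le\nu_a$. Then
$$\|Z_1\|\le C\Lambda^d,\qquad\|\mathbb EZ_1\|\le\frac1n,\qquad\mathbb E\Sigma_n\succeq I,\qquad\mathbb E\|\Sigma_n-\mathbb E\Sigma_n\|_F^2\le\frac{C\Lambda^{4d}}n .$$
So $\Sigma_n\succeq(1-n^{-1/4})I$ outside an event of probability at most $C\Lambda^{4d}n^{-1/2}$.

Let $t^2$ be the rejection threshold. Markov's inequality gives $t^2\le m\nu_a/\alpha\le2J^2/\alpha$. Outside the exceptional event, $S_n^a>t^2$ therefore implies
$$\sqrt n\,\|\bar Z-\mathbb EZ_1\|>t-C\Lambda n^{-1/4}.$$
The densities of the $\chi_\nu$ distributions are bounded uniformly in $\nu$, and $\mathbb P(\chi_\nu>t)\le\alpha/m$. By Proposition 3,
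$$\mathbb P(S_n^a>t^2)\le\frac\alpha m+C\Lambda n^{-1/4}+C\Lambda^{4d}n^{-1/2}.$$

Summing over the $m\le\Lambda$ scales bounds the conditional power by $\alpha+Cn^{-1/12}$. It remains to add the probabilities that (7) fails and that the design is not regular. Using Lemma 2 with $\beta/2$ and taking $n_0$ large proves part 1. $\square$

*Proof of Theorem 3, part 2.* For small $c$ and large $n_0$, Theorem 2 applies with $L=\frac18\log n$ and failure probability $\beta/2$. On its success event, some real $f$ in some $V_a$ satisfies
$$\|f\|_{L^\infty(K)}\le1,\qquad|Pf-Qf|\ge\tfrac12n^{-1/8}.$$
By Chebyshev's inequality, $|n^{-1}\sum_iZ_i(f)|\ge\frac14n^{-1/8}$ with probability at least $1-Cn^{-3/4}$. Since $|Z_i(f)|\le2$, formula (2) then gives $S_n^a\ge n^{3/4}/64$. If $c\le\frac14$ and $n$ is large, this exceeds the threshold, which is at most $2J^2/\alpha$. The power is thus at least $1-\beta$.

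Finally, the tuning in the proof of Theorem 2 has $\Omega\le J^2\log n$ and $\gamma^{-2}\le J^4\log n$. With probability at least $1-1/n$, all $Jd$ Gaussian variables in (1) are at most $\log n$ in modulus. All parameters are then at most $CJ^4\log^2n$. So the design is regular when $c\le1/(60d)$ and $n_0$ is large. $\square$
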